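# How many variables can partial correlation thresholding select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholded partial correlation procedures keep a predictor only if it passes a test given every subset of the other retained predictors. We show that this rule limits the size of the selected model, whatever the response. Consider a partially linear model whose predictors, given the index variable, follow a normal scale mixture with bounded scale and bounded variance inflation factors. Suppose that the bandwidths lie on a grid of polynomial size, that the thresholds are at least of order $n^{-1/2}$, and that $\ln p=o(\sqrt n)$. Then, with probability exponentially close to one, $O(\sqrt n)$ variables are selected, simultaneously for all response vectors. This order is attained. With a common smoother of controlled bias and a corresponding restriction on $p$, the bound grows only logarithmically in the largest variance inflation factor. A construction shows that some dependence on collinearity is necessary. The main tool is a deterministic theorem on sets of vectors that pass all the tests.

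*AMS subject classifications:* 62J05, 62H20.
*Keywords:* Extreme bounds analysis; Partial faithfulness; PC-simple algorithm; Restricted invertibility.

## 1. Introduction

Consider a response $y$, a scalar covariate $u$ and predictors $\mathbf x=(x_1,\dots,x_p)^\top$, linked by the partially linear model (PLM)

$$y=g(u)+\mathbf x^\top\boldsymbol\beta+\epsilon. \tag{1}$$

Liu, Lou and Li [9] estimate the active set $\mathcal A=\{j:\beta_j\ne0\}$ from $n$ observations by thresholded partial correlation on partial residuals (TPC-PR). The effect of $u$ is first removed by smoothing. A predictor is then deleted as soon as its partial correlation with the response, given some set of surviving predictors, falls below a threshold. The procedure extends the PC-simple algorithm of Bühlmann et al. [3] and the TPC algorithm of Li et al. [8].

The theory in these papers gives sufficient conditions for consistency. Suppose that $|\mathcal A|=O(n^b)$ and that the nonzero partial correlations are at least of order $n^{-d}$. Consistency is proved in [3] for polynomial $p$ and $b+2d<1$, and in [9] for $\ln p=O(n^a)$ and $a+b<(1-2d)/5$. Uhler et al. [15] showed that such lower bounds on population partial correlations often fail when the coefficients of a graphical model are drawn at random. These results leave open whether favorable coefficients, correlated predictors or low noise allow much larger models to be selected. The Lasso, for comparison, can recover supports of size of order $n/\ln p$ from a standard normal design [16].

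This paper asks how large the output of TPC-PR can be. Under the design and smoothing conditions of Section 5.1, with bounded variance inflation factors, $\ln p=o(\sqrt n)$ and the usual thresholds, the largest possible order is $\sqrt n$. The upper bound uses neither partial faithfulness, nor sparsity, nor even model (1). It holds for a response chosen after the design has been seen. To our knowledge, no bound of this kind was previously available.

The argument has two parts. A set of predictors that passes all the tests must contain a block of $m$ variables among which many partial correlations are $O(1/m)$. In a random design, sample partial correlations fluctuate on the scale $n^{-1/2}$, so such a block cannot have $m\gg\sqrt n$. The first part is deterministic. To find a well-conditioned block, it uses restricted invertibility [2, 14] and a log-determinant version of the pinning argument of [10, 12].

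Section 2 states the deterministic theorem, and Section 3 gives the bound on the selected model. Section 4 examines its sharpness. The regularity conditions and proofs are collected in Section 5, and Section 6 concludes.

## 2. Stable sets and partial correlations for the PLM

### 2.1. The output of TPC-PR

Let $X_j\in\mathbb R^n$ be the sample of the $j$th predictor, $W_j$ its smoothing matrix, and $v_j=(I-W_j)X_j$ its partial residual. For an index set $S$, let $Q_S$ be the projection onto the orthogonal complement of $\operatorname{span}\{v_k:k\in S\}$. The sample partial correlation is

$$\rho(a,b\mid S)=\frac{\langle Q_Sa,Q_Sb\rangle}{\|Q_Sa\|\,\|Q_Sb\|},$$

with $0/0=0$. From now on, $y$ denotes a vector in $\mathbb R^n$. In the algorithm it is the partial residual of the response.

TPC-PR starts from $\hat{\mathcal A}^{[0]}=\{1,\dots,p\}$ and forms

$$\hat{\mathcal A}^{[l]}=\bigl\{j\in\hat{\mathcal A}^{[l-1]}:\ |\rho(y,v_j\mid S)|>T_l\ \text{ for all } S\subseteq\hat{\mathcal A}^{[l-1]}\setminus\{j\},\ |S|=l-1\bigr\}.$$

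The output $\hat{\mathcal A}$ is the first $\hat{\mathcal A}^{[l]}$ with at most $l$ elements. The thresholds in [9] are

$$T_l=\tanh\bigl\{(1+\hat\kappa)^{1/2}\,\Phi^{-1}(1-\alpha/2)/(n-l)^{1/2}\bigr\},$$

and we put $T_l=1$ for $l\ge n$. The kurtosis estimate always satisfies $1+\hat\kappa\ge1/3$, by the Cauchy–Schwarz inequality. Hence $T_l\ge1/(3\sqrt n)$ for every $\alpha\le1/2$.

**Definition 1.** Let $T>0$. A set $B$ is *$T$-stable* for $y$ if $|\rho(y,v_j\mid S)|>T$ for all $j\in B$ and $S\subseteq B\setminus\{j\}$. It is *sign-stable* for $y$ if these partial correlations are all nonzero and, for each $j$, their sign does not depend on $S$.

Both properties pass to subsets, and both imply linear independence. Sign-stability means that no coefficient changes sign in any subset regression, a requirement from extreme bounds analysis [7]. Conditions for such reversals are studied in [6]. The same notion appears in linear complementarity under the name $n$-step vector [11].

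**Lemma 1.** *If $T_l\ge T$ for all $l$, then $\hat{\mathcal A}$ is $T$-stable for $y$.*

*Proof.* Let $j\in\hat{\mathcal A}$ and $S\subseteq\hat{\mathcal A}\setminus\{j\}$. The algorithm ran for at least $|\hat{\mathcal A}|\ge|S|+1$ stages, and $\hat{\mathcal A}\subseteq\hat{\mathcal A}^{[|S|]}$. So $j$ was tested given $S$, and it passed. □

### 2.2. The structure of stable sets

Let $R_B$ be the Gram matrix of the unit vectors $v_j/\|v_j\|$, $j\in B$. We measure collinearity by

$$D(B)=-|B|^{-1}\ln\det R_B\ge0.$$

**Theorem 1.** *There are absolute constants $\lambda\in(0,1)$ and $L\ge1$ with the following property. Let $y$ and $v_j$, $j\in B$, be arbitrary vectors in a Euclidean space, and let $m\ge4$ be an integer. Suppose that $B$ is sign-stable for $y$, or $T$-stable for $y$ with $T\ge L/m$, and that*

$$|B|\ge2048\{1+D(B)\}\,m.$$

*Then there are disjoint sets $S,K\subseteq B$ with $|K|=m$ such that*

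*(i) the matrix $\{\rho(v_j,v_k\mid S)\}_{j,k\in K}$ has smallest eigenvalue at least $\lambda$;*

*(ii) $|\rho(v_j,v_k\mid S)|\le L/m$ for at least half of the pairs $\{j,k\}\subseteq K$.*

Well-conditioning alone would make typical correlations $O(m^{-1/2})$, whereas stability forces $O(m^{-1})$. The conclusion does not involve $y$, which is why the bound in the next section holds for all responses at once.

For intuition, take nearly uncorrelated predictors, each having covariance $b$ with the response. Conditioning on $S$ changes the $j$th covariance to about $b(1-\sum_{k\in S}\rho_{jk})$. If many $\rho_{jk}$ are positive and much larger than $1/m$, some choice of $S$ brings this quantity close to zero. The proof shows that a version of this mechanism operates for arbitrary correlations and responses.

## 3. The size of the selected model

The conditions (C1)–(C3) are stated in Section 5.1 and involve a constant $M$.

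- (C1) says that, given $u$, the predictors follow a normal scale mixture with correlation matrix $\Sigma$.
- (C2) lets each predictor use its own data-dependent smoother from a finite family $\mathcal W$.
- (C3), which is optional, asks for a common smoother with controlled bias.

Let $V=\max_j(\Sigma^{-1})_{jj}$ be the largest variance inflation factor.

**Theorem 2.** *Assume (C1) and (C2), and let $t>0$. Put $\Gamma=1$ if (C3) holds and $\Gamma=V$ otherwise. There is a constant $C=C(M,t)$ with the following property. Let*

$$s_n=\bigl\lceil C\,\Gamma\,(1+\ln V)\sqrt n\,\bigr\rceil,$$

*and let $\mathcal J\subseteq\{1,\dots,p\}$ be a nonempty, nonrandom set such that*

$$s_n\ln(11\,|\mathcal J|\,|\mathcal W|)\le n/2. \tag{2}$$

*Then, with probability at least $1-e^{-n/2}$, there is no $y\in\mathbb R^n$ for which some $s_n$ elements of $\mathcal J$ form a sign-stable or a $(t/\sqrt n)$-stable set.*

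Together with Lemma 1, this gives the following.

**Corollary 1.** *Assume (C1) and (C2). Run TPC-PR with any thresholds $T_l\ge t/\sqrt n$, which may depend on the data.*

*(a) If (2) holds with $|\mathcal J|=p$, then with probability at least $1-e^{-n/2}$ we have $|\hat{\mathcal A}|<s_n$ for every response vector.*

*(b) If model (1) holds and (2) holds with $\mathcal J=\mathcal A$, then $\Pr(|\hat{\mathcal A}\cap\mathcal A|\ge s_n)\le e^{-n/2}$, whatever $p$.*

Suppose that $M$, $V$ and $t$ are fixed and that $|\mathcal W|$ is polynomial in $n$. Part (a) then gives $|\hat{\mathcal A}|=O(\sqrt n)$ whenever $\ln p=o(\sqrt n)$. Part (b) shows that if $\sqrt n\ll|\mathcal A|\le n$, the fraction of active variables selected tends to zero. This is true for every $\boldsymbol\beta$, every baseline function and every error law, including $\epsilon=0$. It is also true when the thresholds are rescaled by an information criterion, as in [9], provided the multiplier stays away from zero.

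Theorem 2 has two further consequences, both under (2) with $|\mathcal J|=p$. First, with the stated probability, no response admits $s_n$ regressors whose coefficients keep their signs in all subset regressions.

Second, consider the PC algorithm [5] on centered normal data, with level at most $1/2$. By the argument of Lemma 1, the final neighborhood of each vertex is stable when that vertex is taken as the response. The estimated graph therefore has maximum degree below $\lceil C(1+\ln V)\sqrt n\rceil$ with probability at least $1-e^{-n/2}$, whatever the true graph.

The bound comes from the randomness of the design. If $v_1,\dots,v_s$ are exactly orthonormal and $y=\sum_jv_j$, all the partial correlations in Definition 1 are at least $s^{-1/2}$. Such a design has stable sets of size of order $n$.

## 4. Sharpness of the bound

The next result shows that the order $\sqrt n$ is attained. It also shows that sufficiently collinear predictors allow larger models to be selected.

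**Theorem 3.** *Let $W$ be a fixed matrix with $\|W\|\le M$ and $\|W\|_F^2\le n/32$, used to smooth the response and all predictors. There are constants $c,C>0$, depending only on $M$, with the following property. Let $m,w$ be positive integers such that $s=mw$ satisfies*

$$s^2\ln(2w)\le c\,nw.$$

*Then there is a normal model (1) with $g=0$, $\mathbf x$ independent of $u$,*

$$p=|\mathcal A|=s,\qquad \operatorname{var}(\mathbf x^\top\boldsymbol\beta)=\operatorname{var}(\epsilon)=1,\qquad V\le n^{11(w-1)},$$

*in which $\mathcal A$ is $1/(2\sqrt s)$-stable with probability at least $1-Ce^{-cn/s}$. On this event, TPC-PR with thresholds at most $1/(2\sqrt s)$ returns $\mathcal A$.*

Taking $w=1$ gives $V=1$ and $s$ of order $\sqrt n$, which matches Theorem 2.

For $0<\gamma<1$, taking $w$ of order $n^\gamma/\ln n$ gives $\ln V\le n^\gamma$ and $s$ of order $n^{(1+\gamma)/2}/\ln n$. These designs satisfy (C1)–(C3). Their correlations approach one, so they fall outside condition (B4) of [9].

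Thus, under (C1)–(C3) with $p$ and $|\mathcal W|$ polynomial in $n$, the restriction $\ln V=n^{o(1)}$ forces a ceiling of $n^{1/2+o(1)}$. No restriction of the form $\ln V\le n^\gamma$ with $\gamma>0$ does so.

## 5. Conditions and proofs

### 5.1. Regularity conditions and lemmas

Fix $M\ge1$. Write $\boldsymbol\mu$ for the $n\times p$ matrix with rows $\mu(u_i)^\top$, and $\boldsymbol\mu_j$ for its columns. All probabilities are conditional on the $u_i$ and $\xi_i$ below.

**(C1)** $\mathbf x_i=\mu(u_i)+\xi_i\mathbf z_i$. The $\mathbf z_i$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $(u_i,\xi_i)_{i\le n}$, and $\Sigma$ is a positive definite correlation matrix. Moreover $0<\xi_i\le M$, and at most $n/8$ of the $\xi_i$ are below $1/M$.

**(C2)** Each $W_j$ is chosen, possibly using all the data, from a finite family $\mathcal W$ determined by $u_1,\dots,u_n$. Every $W\in\mathcal W$ satisfies $\|W\|\le M$, $\|W\|_F^2\le n/32$ and $\max_j\|(I-W)\boldsymbol\mu_j\|\le M\sqrt n$.

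**(C3)** $W_1=\dots=W_p$, and $\|(I-W)\boldsymbol\mu a\|^2\le M^2n\,a^\top\Sigma a$ for all $W\in\mathcal W$ and $a\in\mathbb R^p$.

After rescaling, the normal and contaminated normal designs simulated in [9] satisfy (C1) with bounded $V$. A smoother whose weights are $O\{1/(nh)\}$, with $O(nh)$ nonzero weights in each row and column, has $\|W\|=O(1)$ and $\|W\|_F^2=O(1/h)$. This is the standard behavior of local linear smoothing with a compactly supported kernel. The bias condition in (C3) is automatic when $W$ reproduces $\mu$, as centering does in a linear model.

We use the following fact repeatedly. If a Gram matrix has spectrum in $[a,b]$ with $a>0$, so do its principal submatrices and Schur complements. The latter are the Gram matrices of residuals.

**Lemma 2.** *Let $A$ be a positive semidefinite matrix of order $r$, a multiple of 8, with at least $r/2$ eigenvalues that are at least $a>0$. Then some principal submatrix of order $r/8$ has smallest eigenvalue at least $a/8$.*

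*Proof.* By [14, Theorem 2] with $\varepsilon=1/2$, any nonzero $r\times r$ matrix $\Pi$ has $\lfloor\|\Pi\|_F^2/(4\|\Pi\|^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|\Pi\|_F^2/(4r)$. Apply this to an orthogonal projection $\Pi$ of rank $r/2$ with $A\succeq a\Pi$. □

From now on, $\lambda=e^{-18}/128$.

**Lemma 3.** *Let $v_j$, $j\in B$, be linearly independent, and let $q$ be a positive integer with $|B|\ge256\{1+D(B)\}q$. There are disjoint $S_0,K_1\subseteq B$ with $|K_1|=q$ such that suitable positive multiples of $Q_{S_0}v_k$, $k\in K_1$, have a Gram matrix with spectrum in $[\lambda,1]$.*

*Proof.* Write $s=|B|$, $D=D(B)$ and $r=64q$, and normalize the $v_j$. For a uniformly random ordering $\pi$ of $B$, put

$$h(i)=\mathrm E\ln\|Q_{\{\pi(1),\dots,\pi(i)\}}v_{\pi(i+1)}\|^2,\qquad 0\le i<s.$$

By exchangeability $h$ is nonincreasing. Also $h(0)=0$ and $\sum_ih(i)=-sD$. Hence $h(\lfloor s/2\rfloor)\ge-2D$.

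Let $J=\lceil2D\rceil+1$, so that $Jr\le s/2$. Some $i\in\{0,r,\dots,(J-1)r\}$ then satisfies $h(i)-h(i+r)\le1$. Put $S'=\{\pi(1),\dots,\pi(i)\}$ and $K'=\{\pi(i+1),\dots,\pi(i+r)\}$. Let $A$ be the partial correlation matrix of $K'$ given $S'$. Then

$$\mathrm E\ln\det A=\sum_{l=0}^{r-1}\{h(i+l)-h(i)\}\ge-r.$$

Fix an ordering for which $\det A\ge e^{-r}$.

Since $\operatorname{tr}A=r$, at least half of the eigenvalues of $A^{-1}$ are at least $1/2$. Lemma 2 gives $K''\subseteq K'$ of size $8q$ such that the $K''$ block of $A^{-1}$ is at least $I/16$. The inverse $A''$ of that block is a Schur complement of $A$. It is the Gram matrix of positive multiples of $Q_{S_0}v_k$, $k\in K''$, where $S_0=S'\cup(K'\setminus K'')$.

We have $A''\preceq16I$ and $\operatorname{tr}A''\le8q$. Hadamard's inequality gives $\det A''\ge\det A\ge e^{-64q}$. The positive parts of the log-eigenvalues of $A''$ sum to at most $8q$, so the negative parts sum to at most $72q$. At most $4q$ eigenvalues are therefore below $e^{-18}$.

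A second application of Lemma 2 gives $K_1\subseteq K''$ of size $q$ with spectrum in $[e^{-18}/8,16]$. Dividing the vectors by 4 completes the proof. □

**Lemma 4.** *Let $e_1,\dots,e_r$ be unit vectors whose Gram matrix $H$ has spectrum in $[\lambda,1/\lambda]$. Let $\Pi_F$ be the projection onto $\operatorname{span}\{e_k:k\in F\}$. For vectors $v,y$, put*

$$a_k=\langle v,e_k\rangle,\qquad b_k=\langle y,e_k\rangle,\qquad\varphi(F)=\langle v,\Pi_Fy\rangle.$$

*Suppose that, for all $k$,*

$$a_kb_k>0,\qquad 0<a_*\le|a_k|\le a^*,\qquad 0<b_*\le|b_k|\le b^*.$$

*Then there is a chain $\emptyset=F_0\subset F_1\subset\dots\subset F_q$ such that*

$$\varphi(F_q)\ge\frac{\lambda^5}{576}\,r\,a_*b_*,\qquad\max_i|\varphi(F_{i+1})-\varphi(F_i)|\le2\lambda^{-3}a^*b^*.$$

*Proof.* Change the signs of the $e_k$ so that all $a_k,b_k>0$. Put $\delta=\lambda^2/6$ and $\omega=1+\delta$. For integers $i,l\ge0$, group together the indices with

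$$a_k\in[a_*\omega^i,a_*\omega^{i+1}),\qquad b_k\in[b_*\omega^l,b_*\omega^{l+1}).$$

Because $\sum_{i,l}\omega^{-i-l}=(\omega/\delta)^2$, some group $E$ has at least $r(\delta/\omega)^2\omega^{-i-l}$ members. With $a'=a_*\omega^i$ and $b'=b_*\omega^l$, this gives $|E|a'b'\ge\lambda^4ra_*b_*/144$.

For $F\subseteq E$, write $a_F=a'(\mathbf 1+\delta\theta)$ and $b_F=b'(\mathbf 1+\delta\theta')$ with $\theta,\theta'\in[0,1]^F$. Then

$$\varphi(F)=a_F^\top H_{FF}^{-1}b_F\ge a'b'|F|\{\lambda-(2\delta+\delta^2)/\lambda\}\ge\lambda a'b'|F|/2.$$

So every $F\subseteq E$ with $|F|\ge|E|/2$ satisfies the first bound.

Now let $F\subseteq E$ with $|F|<|E|/2$. For $k\in E\setminus F$, let $e_k'$ be the unit vector along $(I-\Pi_F)e_k$. These vectors lie in the range of $\Pi_E$, and their Gram matrix is at most $\lambda^{-2}I$. Hence

$$\sum_{k\in E\setminus F}|\varphi(F\cup\{k\})-\varphi(F)|=\sum_{k\in E\setminus F}|\langle v,e_k'\rangle\langle y,e_k'\rangle|\le\lambda^{-2}\|\Pi_Ev\|\,\|\Pi_Ey\|\le\lambda^{-3}|E|a^*b^*.$$

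One of the terms is at most $2\lambda^{-3}a^*b^*$. Add that index to $F$, and repeat until $|F|\ge|E|/2$. □

### 5.2. Proof of Theorem 1

Put $N=4m$, $L_1=2^{18}\lambda^{-5}$ and $L=2^{16}\lambda^{-6}$. The proof has five steps.

**Step 1: Reduction to a well-conditioned block.** Apply Lemma 3 with $q=2N$. Project $y$ and the $v_k$, $k\in K_1$, by $Q_{S_0}$, rescale them, and keep the same notation. The set $K_1$ remains stable, its Gram matrix has spectrum in $[\lambda,1]$, and we may take $\|y\|=1$. Conditioning on $U$ now corresponds to conditioning on $S_0\cup U$ in the original system.

Write $y=\sum_{k\in K_1}\gamma_kv_k+y^\perp$, with $y^\perp$ orthogonal to these $v_k$. Let $K_0$ consist of $N$ indices with the smallest $|\gamma_k|$. For every $U\subseteq K_0$,

$$\|Q_Uy\|^2\ge\|y^\perp\|^2+\lambda\sum_{k\in K_1\setminus K_0}\gamma_k^2\ge\frac\lambda2\bigl(\|y^\perp\|^2+\|\gamma\|^2\bigr)\ge\frac\lambda2.$$

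For $j\in K_0$ and $U\subseteq K_0\setminus\{j\}$, define $f_j(U)=\langle v_j,Q_Uy\rangle$. This number is nonzero by stability. In the $T$-stable case, $\|Q_Uv_j\|^2\ge\lambda$ gives

$$|f_j(U)|>T\lambda/2\ge128/(\lambda^4N). \tag{3}$$

**Step 2: Adding and removing conditioning variables.** Fix $j$ and $U$. For $k\in K_0\setminus\{j\}$, let $e_k$ be the unit vector along $Q_{U\setminus\{k\}}v_k$.

The vectors $e_k$ with $k\notin U$ are normalized residuals. Those with $k\in U$ form the normalized dual basis of $\{v_k:k\in U\}$. Each of these two families therefore has a Gram matrix with spectrum in $[\lambda,1/\lambda]$. In the notation of Lemma 4,

$$\begin{aligned}
f_j(U\cup F)&=f_j(U)-\langle v_j,\Pi_Fy\rangle &&\text{if } F\subseteq K_0\setminus(U\cup\{j\}),\\
f_j(U\setminus F)&=f_j(U)+\langle v_j,\Pi_Fy\rangle &&\text{if } F\subseteq U.
\end{aligned}\tag{4}$$

The second identity holds because the $e_k$, $k\in F$, span the orthogonal complement of $\operatorname{span}\{v_l:l\in U\setminus F\}$ within $\operatorname{span}\{v_l:l\in U\}$.

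**Step 3: Few indices can reduce a partial covariance appreciably.** Put $a_k=\langle v_j,e_k\rangle$, $b_k=\langle y,e_k\rangle$ and $\eta=\{128/(\lambda N)\}^{1/2}$. Call $k$ *descending for $(j,U)$* if

$$L_1/N\le|a_k|\le\eta,\qquad|f_j(U)|/2\le|b_k|\le\eta,$$

and $a_kb_kf_j(U)$ is positive when $k\notin U$ and negative when $k\in U$. We claim that at most $N/64$ indices are descending for $(j,U)$.

Otherwise, more than $N/128$ of them lie in one of the two families of Step 2. Apply Lemma 4 to these indices, with $v=v_j$ and with $y$ or $-y$ as appropriate. By (4), we obtain a sequence of conditioning sets, starting at $U$, along which $f_j$ moves in the direction opposite to its initial sign. The total movement is at least

$$\frac{\lambda^5}{576}\cdot\frac N{128}\cdot\frac{L_1}N\cdot\frac{|f_j(U)|}2>|f_j(U)|.$$

So $f_j$ changes sign, which contradicts sign-stability.

Moreover, each step has size at most $2\lambda^{-3}\eta^2=256/(\lambda^4N)$. One of the two values adjacent to a sign change is then at most $128/(\lambda^4N)$ in absolute value. This contradicts (3) in the $T$-stable case, and the claim follows.

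**Step 4: Counting.** A *triple* consists of an unordered pair $\{j,k\}\subseteq K_0$ and a set $S\subseteq K_0\setminus\{j,k\}$. There are $\binom N22^{N-2}\ge N^22^{N-4}$ triples. Label each pair so that $|f_j(S)|\le|f_k(S)|$. Let $e$ be the unit vector along $Q_Sv_k$, and put $a=\langle v_j,e\rangle$ and $b=\langle y,e\rangle$. Since $\|v_j\|\le1$ and $\|Q_Sv_k\|\le1$,

$$|f_j(S)|\le|b|,\qquad|f_j(S\cup\{k\})|=|f_j(S)-ab|\le2|b|. \tag{5}$$

First consider the triples with $\max(|a|,|b|)>\eta$. For fixed $(j,S)$, the sums over $k$ of $a^2$ and of $b^2$ are each at most $1/\lambda$, by Step 2. So at most $N/64$ values of $k$ give such a triple.

Next consider the triples with $L_1/N\le|a|\le\eta$ and $|b|\le\eta$. If $abf_j(S)>0$, then (5) shows that $k$ is descending for $(j,S)$. If $abf_j(S)<0$, then $f_j(S\cup\{k\})$ has the same sign as $f_j(S)$, and (5) shows that $k$ is descending for $(j,S\cup\{k\})$. In either case, the descending index and its pair $(j,U)$ determine the triple.

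There are $N2^{N-1}$ pairs $(j,U)$. By Step 3, the two kinds of triples together number at most

$$N2^{N-1}(N/64+N/64)=N^22^{N-6}.$$

This is at most a quarter of all triples. Every other triple has $|a|<L_1/N$, and hence

$$|\rho(v_j,v_k\mid S)|=\frac{|a|}{\|Q_Sv_j\|}\le\frac{L_1}{N\sqrt\lambda}\le\frac Lm. \tag{6}$$

**Step 5: Choice of the block.** For a uniformly random triple, $|K_0\setminus S|$ is distributed as $2+\mathrm{Bin}(N-2,1/2)$. By Chebyshev's inequality, it is below $m=N/4$ with probability at most $4/N\le1/4$. Thus at least half of all triples satisfy both (6) and $|K_0\setminus S|\ge m$.

It follows that, for some $S$ with $|K_0\setminus S|\ge m$, at least half of the pairs in $K_0\setminus S$ satisfy (6). Averaging over the $m$-element subsets of $K_0\setminus S$ gives a set $K$ satisfying (ii). Property (i) follows from the spectral bound in Step 2. In the original system the conditioning set is $S_0\cup S$. □

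### 5.3. Proof of Theorem 2

Write $s=s_n$. Condition (2) implies $s\le n/4$. Fix a set $B\subseteq\mathcal J$ of size $s$ and a nonrandom choice of $W_j\in\mathcal W$ for each $j\in B$. Under (C3), we consider only choices with a common smoother. There are at most $(|\mathcal J||\mathcal W|)^s$ possibilities, and we take a union bound over them at the end.

Let $Z_j\in\mathbb R^n$ be the sample of the $j$th coordinate of $\mathbf z$, and put $A_j=(I-W_j)\operatorname{diag}(\xi_1,\dots,\xi_n)$. Then

$$v_j=(I-W_j)\boldsymbol\mu_j+A_jZ_j.$$

For $U\subseteq B\setminus\{j\}$, normal regression gives

$$Z_j=\sum_{k\in U}\gamma_kZ_k+\sigma_{jU}\,\zeta,\qquad 1/V\le\sigma_{jU}^2\le1, \tag{7}$$

where $\zeta\sim\mathcal N(0,I_n)$ is independent of $Z_U=(Z_k)_{k\in U}$.

**Step 1: Residual norms.** Put $c_0=(2M)^{-2}$, $c_1=c_0e^{-9/2}/2$ and $C_1=7M^2$. Let $\mathcal E$ be the event that, for all $j\in B$, all $U\subseteq B\setminus\{j\}$ and all $A\in\{I\}\cup\{A_l^\top:l\in B\}$,

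$$\operatorname{dist}\bigl(Av_j,\operatorname{span}\{Av_k:k\in U\}\bigr)\ge c_1\sigma_{jU}\sqrt n, \tag{8}$$

$$\|v_j\|\le C_1\sqrt n,\qquad\|Q_Uv_j\|\le C_1\sigma_{jU}\sqrt{\Gamma n}. \tag{9}$$

We show that $\Pr(\mathcal E^c)\le8^se^{-n}$.

By (C2), at most $n/8$ singular values of $W_j$ exceed $1/2$. So $I-W_j$ shrinks norms by a factor of at most 2 on a subspace of codimension at most $n/8$. By (C1), the same is true of $\operatorname{diag}(\xi_i)$ with the factor $M$. Codimensions add under composition. Therefore, for every orthogonal projection $Q$ of corank at most $n/4$, the matrix $QAA_j$ has at least $r=\lceil n/4\rceil$ singular values that are at least $c_0$.

Given $Z_U$, the distance in (8) is the norm of a fixed vector plus $\sigma_{jU}QAA_j\zeta$, for such a projection $Q$. Project this vector onto the leading $r$ left singular vectors of $QAA_j$. The result has density at most $(2\pi c_0^2\sigma_{jU}^2)^{-r/2}$. A ball of radius $R$ in $\mathbb R^r$ has volume at most $(2\pi eR^2/r)^{r/2}$. Hence (8) fails with probability at most $(4ec_1^2/c_0^2)^{r/2}\le e^{-n}$.

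A standard normal vector in $\mathbb R^n$ has norm above $3\sqrt n$ with probability at most $e^{-n}$, and $\|A_j\|\le2M^2$. This gives the first bound in (9). When $\Gamma=V$, the second bound follows from the first and (7).

Under (C3), let $a$ have $j$th entry 1, entries $-\gamma_k$ on $U$ and zeros elsewhere. Then $a^\top\Sigma a=\sigma_{jU}^2$, and

$$\|Q_Uv_j\|\le\|(I-W_j)\boldsymbol\mu a\|+\sigma_{jU}\|A_j\zeta\|\le C_1\sigma_{jU}\sqrt n$$

outside an event of probability $e^{-n}$. In all, there are at most $s(s+3)2^{s-1}\le8^s$ exceptional events, which proves the bound on $\Pr(\mathcal E^c)$.

**Step 2: Application of Theorem 1.** On $\mathcal E$, inequalities (7)–(9) give $\det R_B\ge\{c_1^2/(C_1^2V)\}^s$. So $1+D(B)\le C_2(1+\ln V)$, where $C_2=1+2\ln(C_1/c_1)$. Set

$$C_3=\max\Bigl\{4,\ \frac Lt,\ \frac{e^{10}LC_1^2}{\lambda c_1}\Bigr\},\qquad m=\lceil C_3\Gamma\sqrt n\,\rceil,\qquad C=4096\,C_2C_3.$$

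Then $t/\sqrt n\ge L/m$ and, on $\mathcal E$, $s\ge2048\{1+D(B)\}m$.

Suppose that $\mathcal E$ holds and that $B$ is stable, in either sense, for some $y$. Theorem 1 provides $S$ and $K$ satisfying (i). It also provides a graph $G$ on $K$, with at least $m(m-1)/4$ edges, such that $|\rho(v_j,v_k\mid S)|\le L/m$ on every edge. There are at most $3^s2^{m(m-1)/2}$ choices of $(S,K,G)$. Fix one, and let $\mathcal B$ be the event that $\mathcal E$ and these two properties hold.

**Step 3: The probability of $\mathcal B$.** Label $K$ as $\{1,\dots,m\}$, and put

$$U_j=S\cup\{1,\dots,j-1\},\qquad\sigma_j=\sigma_{jU_j},\qquad\tilde v_j=Q_Sv_j.$$

Let $F_j$ be the set of neighbors $k<j$ of $j$ in $G$. On $\mathcal B$, property (i) and (9) give

$$\|\tilde v_j\|\le\lambda^{-1/2}\|Q_{U_j}v_j\|\le C_1\sigma_j\sqrt{\Gamma n/\lambda}.$$

Consequently,

$$|\langle v_j,\tilde v_k\rangle|\le\theta\sigma_j\sigma_k\quad(k\in F_j),\qquad\theta=\frac{LC_1^2\Gamma n}{\lambda m}. \tag{10}$$

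Given $Z_{U_j}$, the vector $(\langle v_j,\tilde v_k\rangle)_{k\in F_j}$ is normal. Its covariance matrix is $\sigma_j^2G_j$, where $G_j$ is the Gram matrix of the vectors $A_j^\top\tilde v_k$, $k\in F_j$.

The determinant of $G_j$ is a product of successive squared distances. The distance indexed by $k$ is at least the distance from $A_j^\top v_k$ to $\operatorname{span}\{A_j^\top v_l:l\in U_k\}$. Thus, on $\mathcal E$, inequality (8) gives

$$\det G_j\ge\prod_{k\in F_j}c_1^2\sigma_k^2n. \tag{11}$$

Let $\mathcal B_j$ be the event that (10) and (11) hold for this $j$. Inequality (11) is determined by $Z_{U_j}$, and $\mathcal B_j$ is determined by $Z_{U_j}$ and $Z_j$. Bounding the conditional normal density by its maximum, we obtain

$$\Pr(\mathcal B_j\mid Z_{U_j})\le\Bigl(\frac\theta{c_1\sqrt n}\Bigr)^{|F_j|}\le e^{-10|F_j|}.$$

Since $\mathcal B\subseteq\bigcap_j\mathcal B_j$, successive conditioning yields $\Pr(\mathcal B)\le e^{-5m(m-1)/2}$.

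**Step 4: Union bound.** We have

$$2^{m(m-1)/2}e^{-5m(m-1)/2}\le e^{-m^2}\le e^{-n}.$$

For the fixed set $B$ and fixed smoothers, the probability that $B$ is stable for some $y$ is therefore at most $(8^s+3^s)e^{-n}\le11^se^{-n}$. Summing over sets and smoothers gives $(11|\mathcal J||\mathcal W|)^se^{-n}$. By (2), this is at most $e^{-n/2}$. □

### 5.4. Proof of Theorem 3

The hypothesis gives $s\ln2\le cn$. By taking $c$ small, we may assume that $n$ is large and that $s+1\le n/4$. Below, $c'$ and $C'$ denote positive constants depending only on $M$.

**Step 1: The model.** Take independent standard normal variables $\epsilon$ and $\zeta_{b,l}$, for $1\le b\le m$ and $0\le l<w$. Define random polynomials and nodes by

$$P_b(\tau)=\sum_{l<w}\zeta_{b,l}\tau^l,\qquad\tau_i=n^{-4}i/w\quad(1\le i\le w).$$

The predictors are $x_{b,i}=P_b(\tau_i)$, and the response is $s^{-1/2}\sum_bP_b(1)+\epsilon$. Rescaling the predictors to unit variance changes no partial correlation.

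Let $\ell_i$ be the Lagrange polynomials for these nodes. The model has the form (1) with $\beta_{b,i}=s^{-1/2}\ell_i(1)\ne0$, and its signal has variance one.

If $w=1$, then $V=1$. Otherwise, the variance inflation factor of $x_{b,i}$ equals $\operatorname{var}(x_{b,i})\le2$ times the squared norm of the coefficient vector of $\ell_i$. That norm is at most $(2wn^4)^{w-1}$. Hence $V\le n^{11(w-1)}$.

**Step 2: Idealized tests.** An idealized test is specified by integers $l_1,\dots,l_m\in\{0,\dots,w\}$ and a block $b$ with $l_b<w$. It computes the sample partial correlation, after smoothing, between the response and $\zeta_{b,l_b}$, given all $\zeta_{b',l}$ with $l<l_{b'}$. There are at most $m(w+1)^m\le e^{2cn/s}$ such tests.

Fix one of them. Let $Q$ project off the smoothed conditioning columns, and put $H=(I-W)^\top Q(I-W)$. Then $\|H\|\le(M+1)^2$ and $\operatorname{tr}H\ge(7n/8-s)/4\ge n/8$.

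Let $\zeta$ be the sample of $\zeta_{b,l_b}$. Let $\chi$ be the sample of the response with the terms involving the conditioning variables removed. The test statistic is

$$\zeta^\top H\chi\big/(\zeta^\top H\zeta\cdot\chi^\top H\chi)^{1/2}.$$

The pairs $(\zeta_i,\chi_i)$ are independent and normal, and they are independent of $H$. They satisfy $\operatorname{var}\zeta_i=1$, $\operatorname{var}\chi_i\le2$ and $\operatorname{cov}(\zeta_i,\chi_i)=s^{-1/2}$.

For a standard normal vector $z$, the Hanson–Wright inequality [13] states that

$$\Pr(|z^\top Hz-\operatorname{tr}H|>x)\le2\exp\{-c'\min(x^2/\|H\|_F^2,\ x/\|H\|)\}.$$

Apply it conditionally on $H$, using polarization for $\zeta^\top H\chi$. Except with probability $C'e^{-c'n/s}$, all three quadratic forms lie within $0.01\,s^{-1/2}\operatorname{tr}H$ of their means. The statistic then exceeds $0.69\,s^{-1/2}$. For small $c$, this holds for all idealized tests simultaneously, except with probability $C'e^{-cn/s}$.

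**Step 3: The actual tests.** The singular values of an $r\times k$ standard normal matrix, $k\le r$, lie within $\sqrt k+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ [4]. The matrix $I-W$ has norm at most $M+1$, and at least $7n/8$ of its singular values are at least $1/2$. So, except with probability $C'e^{-c'n}$, the matrix of smoothed samples of all the $\zeta_{b,l}$ and $\epsilon$ has its singular values in $[c'\sqrt n,C'\sqrt n]$. Replacing $\epsilon$ by the response changes these bounds by a factor of at most 2.

Consider a test of $x_{b,i}$ given $S$, and let $l_{b'}$ be the number of elements of $S$ in block $b'$. In each block, list the nodes belonging to $S$, followed by $\tau_i$ in block $b$. Replace the corresponding values of $P_{b'}$ by their successive divided differences, as is customary in flat limits of kernel matrices [1]. This triangular transformation leaves the absolute partial correlation unchanged.

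The divided difference of order $l$ equals

$$\zeta_{b',l}+\sum_{k=1}^{w-1-l}h_k\,\zeta_{b',l+k}.$$

Here $h_k$ is the complete homogeneous symmetric polynomial of degree $k$ in the nodes used, so $0\le h_k\le(wn^{-4})^k\le n^{-3k}$. Each smoothed column therefore differs from its idealized counterpart by at most $C'n^{-5/2}$ in norm.

The Gram matrix of the columns in the test, divided by $n$, thus changes by at most $C'n^{-5/2}$ in operator norm. Its spectrum is bounded away from zero and infinity, so its inverse $\Theta$ changes by the same order. So does the partial correlation $-\Theta_{12}/(\Theta_{11}\Theta_{22})^{1/2}$, where the first two indices denote the response and the tested variable.

Every actual statistic therefore exceeds $0.69\,s^{-1/2}-C'n^{-5/2}>1/(2\sqrt s)$ in absolute value. This proves stability. With thresholds at most $1/(2\sqrt s)$, the algorithm deletes no variable and returns $\mathcal A$. □

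## 6. Conclusion

Requiring each selected predictor to pass a test given every subset of the others forces many correlations among the predictors to be very small. A random design can meet this requirement only on small sets. Under (C1) and (C2), with bounded variance inflation, a polynomial bandwidth grid, thresholds at least of order $n^{-1/2}$ and $\ln p=o(\sqrt n)$, TPC-PR selects $O(\sqrt n)$ variables for every response. This order is attained.

Three matters remain open. The constants are large, so the results describe rates and do not give usable numerical cutoffs. Under (C3), the upper bound is proportional to $\ln V$, whereas the construction gains only $(\ln V)^{1/2}$, up to a factor $\ln n$. Finally, we do not know the correct dependence on $V$ when each predictor has its own bandwidth.
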